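# Self-Clearing Convolutional Network Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a network with cycles, a convolutional network code can remember its initial state forever, and one wrong symbol can cause infinitely many decoding errors. We show that this is not a necessary price of transmitting at the min-cut rate. Any given decodable code over a finite field can be converted into one with a finite impulse response and sliding-window decoders, with no loss in rate or decoding delay. For a code with $N$ delay cells and sink set $\mathcal D$, the conversion adds one register per cell and has period at most $(|\mathcal D|+2)N$. The effect of a wrong initial state or a link error ends within two periods. A time-invariant version works on packets. We determine the least product of period and packet length among conversions that replace every delay by the same injective finite-memory operator. We also give networks on which every periodic linear code with these properties needs this product to grow at least logarithmically with the network size, whatever the field. In particular, time-invariant scalar codes do not suffice.

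## I. Introduction

Cycles make it harder to meet the min-cut bound of a multicast network exactly. Ahlswede *et al.* [2] unrolled a cyclic network in time, which gives block codes whose rates approach the bound. Convolutional network coding (CNC) [3], [4] attains it. Such codes can be chosen at random [5] or constructed efficiently [6], [7], and their decoding delay is well understood [8].

Lvov and Permuter [1] studied how to start a CNC scheme. They pointed to the infinite impulse response as a feature that separates cyclic networks from acyclic ones. Their first algorithm assumes that all links can be cleared at once. Their second does not, but its decoder is a recursion that must start from known input symbols. Such a decoder may never recover from a wrong symbol, and it does not serve a sink that starts listening late.

These difficulties remain when all the encoding kernels are known, which suggests a question: *can a cyclic network clear itself while carrying data at full rate?* We ask that every disturbance leave the network in bounded time, and that every sink decode from a bounded window of received symbols. On an acyclic network, it is enough to take a delay-free code over a large field and equalize the path delays.

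On cyclic networks, the remedies we know of are partial. Multiplying the input by a common denominator makes the global encoding kernels polynomial. Dividing it by a suitable polynomial makes the decoders feedforward. Neither removes a symbol that circulates in the network. Barbero and Ytrehus [9] cancel the contribution of a symbol after it has travelled around a simple cycle, which does not cancel a link error. Prasad and Rajan [10] use an outer convolutional code, at a cost in rate, and allow for catastrophic codes at the sinks.

In this paper we answer the question as follows.

- Every decodable CNC scheme with known kernels can be made self-clearing, at the same rates and decoding delays, by a periodic rule (Theorem 1) or by a time-invariant rule on packets (Theorem 2).
- Among rules that replace each delay by the same injective finite-memory operator, the least product of period and packet length is one more than the number of distinct nonzero poles and zeros of the scheme (Theorem 3).
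- No bound on this product suffices for all networks, even with arbitrary linear kernels over arbitrarily large fields (Theorem 4).

To our knowledge these results are new, but the tools have precedents. Periodic compensation, lifting and generalized hold functions are standard in control theory [12], [13], and our register is a kind of generalized hold. Our expansion of sequences is a rational-base digit system, as studied in [14]. Substituting a matrix for a variable is a technique of vector network coding [15]. The criterion for feedforward inversion is due to Massey and Sain [11]. The rank count in Theorem 4 follows the exterior-algebra proof of the skew Bollobás inequality [16].

Section II defines the problem, and Section III presents two algorithms. Sections IV and V derive them, Section VI gives the lower bounds, and Section VII concludes. Examples are in Appendix A and proofs in Appendix B.

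## II. Notations and Problem Definition

A network is a directed graph with link set $\mathcal E$ and sink set $\mathcal D$. Each link carries one symbol of a finite field $\mathbb F=\mathbb F_q$ per unit time, with unit delay. The sources together generate $\mathbf u[n]\in\mathbb F^m$ at time $n$, and every sink wants all of it. All sequences vanish for $n<0$.

As in [1], a time-invariant CNC scheme, which we call the *base code*, has the form
$$
\mathbf x[n+1]=\mathbf A\mathbf x[n]+\mathbf B\mathbf u[n],\qquad
\mathbf y_d[n]=\mathbf C_d\mathbf x[n]+\mathbf D_d\mathbf u[n],\quad d\in\mathcal D. \tag{1}
$$
The $N\ge1$ coordinates of $\mathbf x$ are called *cells*. With scalar kernels the cells are the links. With rational kernels they also include the registers inside the nodes. The next value of each cell is computed locally by one node.

Let $t$ be the delay variable, and put
$$
\mathbf R(t)=(\mathbf I-t\mathbf A)^{-1},\qquad \mathbf H_d(t)=\mathbf D_d+t\,\mathbf C_d\mathbf R(t)\mathbf B .
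$$
The base code is *decodable* if every $\mathbf H_d$ has rank $m$. Each sink then keeps $m$ outputs whose minor has the least order at $t=0$, and discards the others. From now on $\mathbf H_d$ is square.

Let $\delta_d\geq 0$ be the least integer for which $t^{\delta_d}\mathbf H_d^{-1}$ is a power series. This is the least decoding delay of the base code, even if all outputs are used. Indeed, if $\delta_d>0$, some column of $t^{\delta_d}\mathbf H_d^{-1}$ is an input with $\mathbf u[0]\ne\mathbf 0$ whose kept outputs vanish before time $\delta_d$. So do its discarded outputs, since by Cramer's rule they are $\mathbb F[[t]]$-combinations of the kept ones.

We also consider general *linear codes of period $p$ and packet length $w$*. In these, every link symbol and input symbol is replaced by a packet in $\mathbb F^w$, so the rates are unchanged. Every local kernel is a strictly causal linear operator on sequences that commutes with a delay of $p$ time units. The case $p=w=1$ includes all rational kernels.

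A *fault sequence* $\mathbf e[n]$ is added to the values that the code prescribes for $\mathbf x[n]$. We call a code *self-clearing* if there is an integer $W$ for which the following hold.

- **(F1)** $\mathbf x[n]$ depends only on $\mathbf u[k]$ and $\mathbf e[k]$ with $n-W<k\le n$.
- **(F2)** When $\mathbf e=\mathbf 0$, every sink can compute $\mathbf u[n]$ from $\mathbf y_d[n-W+1],\dots,\mathbf y_d[n+\delta]$, for some fixed delay $\delta$.

## III. The Conversion Algorithms

Both algorithms start from a known decodable base code. They remove the need for resets and for known initial inputs. They do not identify an unknown network.

The first algorithm requires the nodes to know the time modulo $p$.

**Algorithm 1 (periodic conversion).**

1. Compute the polynomials
$$P(t)=\det(\mathbf I-t\mathbf A),\qquad Z_d(t)=P(t)\det\mathbf H_d(t),\quad d\in\mathcal D .$$
Let $Q$ be their least common multiple, with powers of $t$ removed and with $Q(0)=1$. Let $r$ be the number of distinct roots of $Q$ in the algebraic closure $\overline{\mathbb F}$.

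2. Choose a polynomial $g=\sum_i g_it^i$ and integers $p,\kappa$ in one of two ways, and put $W=(\kappa+1)p$.
   - (a) *Fast clearing:* $g=Q$, $p=\deg Q+N$ and $\kappa=1$.
   - (b) *Short period:* $g$ is any polynomial over $\mathbb F$ with $g(0)=1$ that vanishes at all roots of $Q$, $p=\deg g+1$ and $\kappa=N$. The squarefree part of $Q$ gives $p=r+1$.

3. The nodes compute $\mathbf v[n]=\mathbf A\mathbf x[n]+\mathbf B\mathbf u[n]$ as in the base code. They transmit $\mathbf x=S\mathbf v$, where
$$
(S\mathbf v)[jp+i]=
\begin{cases}
\mathbf v[jp-1], & i=0,\\
\mathbf v[jp+i-1]+g_i\,\mathbf v[jp-1], & 0<i<p .
\end{cases} \tag{2}
$$
Each cell needs one extra register, which is overwritten once per period.

4. For $j\in\mathbb Z$ and $0\le i<p$, define
$$
\theta=\frac{t^p}{g(t)},\qquad b_{jp+i}=t^i\theta^{\,j}.
$$
Since $b_n=t^n+(\text{higher powers})$, every Laurent series has a unique expansion in the $b_n$, obtained by removing lowest terms one at a time. For a rational function or matrix $f$, define $\varphi_f$ by
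$$
f\,b_k=\sum_n\varphi_f(n,k)\,b_n. \tag{3}
$$
Sink $d$ outputs
$$
\tilde{\mathbf u}_d[n]=\sum_{k=n-W+1}^{n+\delta_d}\varphi_{\mathbf H_d^{-1}}(n,k)\,\mathbf y_d[k]. \tag{4}
$$

The second algorithm is time-invariant, so the nodes need no time counter.

**Algorithm 2 (conversion on packets).**

1. Choose $g$, $p$ and $W$ as in Algorithm 1. Use packets of $p$ symbols, and denote positions in a packet by superscripts $0\le i<p$.

2. The nodes compute $\mathbf v=\mathbf A\mathbf x+\mathbf B\mathbf u$ in each position and transmit $\mathbf x=\bar S\mathbf v$, where
$$
(\bar S\mathbf v)^{(i)}[n]=1_{\{i>0\}}\,\mathbf v^{(i-1)}[n-1]+g_i\,\mathbf v^{(p-1)}[n-1-i]. \tag{5}
$$
Each cell needs $p-1$ extra symbols of memory, which is less than one packet.

3. Sink $d$ outputs
$$
\tilde{\mathbf u}_d^{(i)}[n]=\sum_{a=-\delta_d}^{W-1}\varphi_{\mathbf H_d^{-1}}(i,i-a)\;\mathbf y_d^{((i-a)\bmod p)}[n-a]. \tag{6}
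$$

## IV. Derivation of Algorithm 1

A sequence $c$ is usually represented by the series $\sum_n c[n]t^n$. We represent it instead by
$$\hat c=\sum_{n\ge0}c[n]\,b_n .$$
In this representation, rule (2) acts as an ordinary delay.

**Lemma 1.** For every sequence $c$, we have $\widehat{Sc}=t\,\hat c$.

With faults, the converted network obeys $\mathbf x=S(\mathbf A\mathbf x+\mathbf B\mathbf u)+\mathbf e$. Lemma 1 turns this into $\hat{\mathbf x}=t\mathbf A\hat{\mathbf x}+t\mathbf B\hat{\mathbf u}+\hat{\mathbf e}$. Hence
$$
\hat{\mathbf x}=t\mathbf R\mathbf B\,\hat{\mathbf u}+\mathbf R\,\hat{\mathbf e},\qquad
\hat{\mathbf u}=\mathbf H_d^{-1}\hat{\mathbf y}_d-\mathbf H_d^{-1}\mathbf C_d\mathbf R\,\hat{\mathbf e}. \tag{7}
$$
These are the equations of the base code, which explains why no rate is lost. What has changed is that division by $g$ now has finite memory.

**Lemma 2.** Let $g(0)=1$, $\deg g<p$ and $W=(\kappa+1)p$. Suppose that $g^\kappa f$ is a Laurent polynomial with all exponents in $[-\delta,\kappa p]$, where $\delta\ge0$. Then $\varphi_f(n+p,k+p)=\varphi_f(n,k)$, and $\varphi_f(n,k)=0$ unless
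$$k-\delta\le n<p\lfloor k/p\rfloor+W .$$

Step 2 of the algorithm makes Lemma 2 apply to all the matrices in (7) at once.

**Theorem 1.** For every decodable base code, Algorithm 1 gives a self-clearing code with the same field, rates and decoding delays $\delta_d$. More precisely:

1. (F1) holds with $W=(\kappa+1)p$.
2. $\tilde{\mathbf u}_d[n]=\mathbf u[n]$ whenever $\mathbf e[k]=\mathbf 0$ for all $n-W<k\le n+\delta_d$.
3. Suppose that the cells and registers start with arbitrary contents and no later fault occurs. Then for $n\ge W$, the vector $\mathbf x[n]$ does not depend on those contents, and $\tilde{\mathbf u}_d[n]=\mathbf u[n]$.

With choice (a), $p\le(|\mathcal D|+2)N$ and $W=2p$.

If integer source rates satisfy the min-cut conditions and $q>|\mathcal D|$, then a decodable base code with scalar kernels exists [4], [5]. This gives the following.

**Corollary 1.** On every network, and for $q>|\mathcal D|$, all integer rates that satisfy the min-cut conditions are attained exactly by a self-clearing code with $w=1$, $p\le(|\mathcal D|+2)|\mathcal E|$ and $W=2p$.

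*Remark 1.* The method also applies to other demands. Suppose that sink $d$ recovers only some of the inputs in the base code, through a rational decoder $\mathbf L_d$. Let $g$ be a common denominator of $\mathbf R$ and of all $\mathbf L_d$ and $\mathbf L_d\mathbf C_d\mathbf R$, with powers of $t$ removed and $g(0)=1$. For $\kappa=1$ and large enough $p$, Lemmas 1 and 2 give a finite response and sliding-window decoders for the same demands.

## V. Derivation of Algorithm 2

We run $p$ copies of the periodic code, one for each offset of its clock. At any time, exactly one copy is in phase $i$, and its symbol is placed in position $i$ of the packet. The operation performed in each position then does not depend on time, and it is given by (5).

**Theorem 2.** For every decodable base code, Algorithm 2 gives a time-invariant self-clearing code of packet length $p$, with the same field, rates and decoding delays. Statements 1–3 of Theorem 1 hold for it, with decoder (6).

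## VI. Lower Bounds

Consider a code of period $p$ and packet length $w$, and put $\nu=pw$. We *lift* it by grouping each period into one vector, so that a packet sequence becomes an element of $\mathbb F[[\tau]]^\nu$. Each kernel becomes a $\nu\times\nu$ matrix over $\mathbb F[[\tau]]$. Strict causality makes its constant term strictly lower triangular, and finite memory makes it polynomial.

Let $\Lambda=\mathbb F[\tau,\tau^{-1}]$. Its units are the nonzero monomials. The next lemma is the criterion of [11], applied to the lifted code.

**Lemma 3.** In a self-clearing code, the lifted transfer matrix to a sink with exactly $m$ outputs is polynomial and is invertible over $\Lambda$.

Both of our algorithms are *substitutions*. By this we mean codes $\mathbf x=S(\mathbf A\mathbf x+\mathbf B\mathbf u)$, with the kept outputs of the base code, in which the same operator $S$ acts in every cell. We require $S$ to be linear, periodic, strictly causal, injective and of finite memory. The operators (2) and (5) are injective by Lemma 1 and the construction in Section V.

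**Theorem 3.**

1. For a given decodable base code, the least value of $pw$ over all self-clearing substitutions is exactly $r+1$.
2. If one operator must work for all decodable systems (1) with $N$ cells over $\mathbb F_q$, the least value of $pw$ is exactly $\bigl|\bigcup_{j=1}^N\mathbb F_{q^j}\bigr|$. This number lies between $q^N$ and $2q^N$.

In part 2, the added rule depends only on $N$ and $q$. The decoders still depend on the code.

A designer could also choose a different base code, or unrelated operators on different links. To bound all such codes, we define a network $\Gamma_k$ for $k\ge2$. It has one source $\sigma$ of rate two, and relays $a_1,\dots,a_k$ and $c_0,\dots,c_{k+1}$. Its links are:

- $\ell_0:\sigma\to c_0$ and $\ell_{k+1}:\sigma\to c_{k+1}$;
- $\ell_i:a_i\to c_i$, together with $c_{i-1}\to a_i$ and $c_{i+1}\to a_i$, for $1\le i\le k$;
- links from $c_i$ and $c_j$ to a sink $d_{ij}$, for each $0\le i<j\le k+1$.

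There are $k^2+6k+4$ links. Sink $d_{ij}$ is reached by two link-disjoint paths, one through $\ell_0,\dots,\ell_i$ and one through $\ell_{k+1},\dots,\ell_j$. So its min-cut is two.

**Theorem 4.** Over any finite field, every self-clearing linear code of rate two on $\Gamma_k$, with period $p$ and packet length $w$, satisfies
$$
\binom{2pw}{pw}\ge k+1,\qquad\text{and hence}\qquad pw>\tfrac12\log_2(k+1).
$$
In particular, $\Gamma_2$ has no such code with $p=w=1$.

The idea is easiest to see for $p=w=1$. If $\lambda$ is the gain around the cycle of $\Gamma_2$, the six sinks force both $\lambda$ and $1-\lambda$ to be nonzero monomials. This is impossible, because causality gives $\lambda(0)=0$. Unlike the usual obstructions in multicast, this one is not removed by enlarging the field.

*Remark 2.* Relay memory is also necessary. Suppose that the relays of $\Gamma_2$ combine only their most recently received packets, using periodic matrices. The proof of Theorem 4 shows that the lifted cycle gain of a self-clearing code is nonsingular. Every matrix used on the cycle must then be invertible. A fault on the cycle therefore circulates forever, contradicting (F1).

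## VII. Conclusions

Cycles do not force an infinite impulse response or unbounded error propagation, even at exactly the min-cut rate. For a known code, one periodically overwritten register per cell removes both. On some networks, time variation or vector operations are unavoidable for linear codes.

We found the optimal value of $pw$ for substitutions. For unrestricted linear codes over large fields, its worst case over networks is between $\Omega(\log|\mathcal E|)$ and $O(|\mathcal D||\mathcal E|)$. We have not closed this gap.

## Appendix A: Examples

*Example 1.* Consider one cell, with $x[n+1]=\alpha x[n]+u[n]$, $y=x$ and $\alpha\ne0$. Its impulse response is infinite. Here $Q=1-\alpha t$, so we may take $g=Q$ and $p=2$. Without faults, rule (2) gives
$$x[2j+1]=u[2j],\qquad x[2j+2]=\alpha u[2j]+u[2j+1].$$
Both this map and its inverse have finite memory, and every time slot carries a new input symbol.

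*Example 2.* Consider $\Gamma_2$ over $\mathbb F_2$. Send one input on $\ell_0$ and the other on $\ell_3$, and let all relay kernels equal one. If $x_i$ is the series on $\ell_i$, then
$$
x_1=\frac{t^2x_0+t^4x_3}{1+t^4},\qquad x_2=\frac{t^4x_0+t^2x_3}{1+t^4}.
$$
We have $P=(1+t)^4$, and each $Z_d$ is a monomial or a monomial times $P$. Thus $r=1$, and choice (b) gives $g=1+t$ and $p=2$. Each link behaves as before at even times, and adds its own previous symbol at odd times.

In a period without inputs or faults, $\mathbf x[2j+2]=\mathbf A(\mathbf A+\mathbf I)\mathbf x[2j]$. This matrix is nilpotent, since the eigenvalues of $\mathbf A$ are $0$ and $1$. By Theorem 4, the value $pw=2$ is optimal among all linear codes on this network.

## Appendix B: Proofs

**Proof of Lemma 1.** If $p\nmid n+1$, then $tb_n=b_{n+1}$. For the remaining indices,
$$
t\,b_{jp-1}=t^p\theta^{j-1}=g\,\theta^{j}=\sum_{i=0}^{p-1}g_i\,b_{jp+i}.
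$$
Collecting the coefficient of $b_{jp+i}$ in $t\hat c$, and using $g_0=1$, gives (2). ∎

**Proof of Lemma 2.** Multiplying (3) by $\theta$ proves the periodicity, because $b_{n+p}=\theta b_n$. We may therefore assume $0\le k<p$, so that $b_k=t^k$. The series $ft^k$ has order at least $k-\delta$, which gives the lower limit on $n$.

For the upper limit, put $a=\lceil\delta/p\rceil$ and consider the space
$$
V=\left\{\frac{h}{t^{ap}g^\kappa}\;:\;h\in\mathbb F[t],\ \deg h<(a+\kappa+1)p\right\}.
$$
For $-a\le j\le\kappa$ and $0\le i<p$, the series $b_{jp+i}$ belongs to $V$, with $h=t^{(j+a)p+i}g^{\kappa-j}$. These series have distinct orders, and their number is $\dim V$. They are therefore a basis of $V$.

The series $ft^k$ also belongs to $V$, because $t^{ap+k}g^\kappa f$ is a polynomial of degree at most $ap+p-1+\kappa p$. So its expansion involves only indices $n<(\kappa+1)p=W$. ∎

**Proof of Theorem 1.** Consider the matrix
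$$
\mathbf M_d(t)=\begin{bmatrix}\mathbf I-t\mathbf A&-t\mathbf B\\ \mathbf C_d&\mathbf D_d\end{bmatrix}. \tag{8}
$$
By the Schur complement formulas, $\det\mathbf M_d=Z_d$, and the last $m$ rows of $\mathbf M_d^{-1}$ are
$$\bigl[-\mathbf H_d^{-1}\mathbf C_d\mathbf R,\ \ \mathbf H_d^{-1}\bigr].$$
Only $N$ rows of $\mathbf M_d$ contain $t$, so all its minors have degree at most $N$. In particular, $P$ and $Z_d$ are polynomials of degree at most $N$. Hence $\deg Q\le(|\mathcal D|+1)N$, which gives the bound on $p$.

It also follows that each entry $f$ of the four matrices in (7) has the form $h/P$ or $h/Z_d$, with $\deg h\le N$. In both choices, $Q$ divides $g^\kappa$. For choice (b), this is because no root of $Q$ has multiplicity above $N$. Thus $g^\kappa f$ is a Laurent polynomial, and its largest exponent is at most
$$\kappa\deg g+N=\kappa p .$$
Lemma 2 therefore applies to $\mathbf R$ and $t\mathbf R\mathbf B$ with $\delta=0$. It applies to $\mathbf H_d^{-1}$ and $\mathbf H_d^{-1}\mathbf C_d\mathbf R$ with $\delta=\delta_d$.

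Taking the coefficient of $b_n$ in (7), we obtain
$$
\mathbf x[n]=\sum_{k=n-W+1}^{n}\bigl(\varphi_{t\mathbf R\mathbf B}(n,k)\,\mathbf u[k]+\varphi_{\mathbf R}(n,k)\,\mathbf e[k]\bigr),
$$
$$
\tilde{\mathbf u}_d[n]-\mathbf u[n]=\sum_{k=n-W+1}^{n+\delta_d}\varphi_{\mathbf H_d^{-1}\mathbf C_d\mathbf R}(n,k)\,\mathbf e[k].
$$
These prove statements 1 and 2, and statement 2 implies (F2).

Finally, initial cell contents $\mathbf x_0$ and register contents $\boldsymbol\rho$ act as the faults $\mathbf e[0]=\mathbf x_0$ and $\mathbf e[i]=g_i\boldsymbol\rho$ for $0<i<p$. All these occur at times $k$ with $\lfloor k/p\rfloor=0$. By Lemma 2, they contribute nothing for $n\ge W$. This proves statement 3. ∎

**Proof of Theorem 2.** Split a packet sequence $\mathbf v$ into $p$ strands
$$
\mathbf v_c[k]=\mathbf v^{(k\bmod p)}[k-c],\qquad 0\le c<p .
$$
The symbol in position $i$ at time $n$ belongs to exactly one strand, namely $c=(i-n)\bmod p$, where its index is $k=n+c$. For $k=jp+i$, equation (5) reads
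$$
(\bar S\mathbf v)_c[k]=1_{\{i>0\}}\mathbf v_c[k-1]+g_i\mathbf v_c[jp-1]=(S\mathbf v_c)[k].
$$
So each strand obeys Algorithm 1. By the periodicity of $\varphi$, decoder (6) is decoder (4) applied to each strand. Differences of indices within a strand equal differences of times, so statements 1 and 2 carry over.

The initial cell contents have strand indices $k=c<p$. The initial register contents enter (5) only when $n-1-i=jp-1-c$ is negative, which forces $j=0$. Thus all initial contents act as faults in the first period of a strand. Their effect ends for $k\ge W$, and hence for $n\ge W$. ∎

**Proof of Lemma 3.** Let $\mathbf H$ be the lifted transfer matrix. It is polynomial by (F1) and nonsingular by (F2).

Suppose that $\mathbf H^{-1}$ has an entry outside $\Lambda$. For large $a$, the corresponding column of $\tau^a\mathbf H^{-1}$ is a power series with infinitely many nonzero terms. As an input, it produces an output with a single nonzero symbol. From some time on, the decoder sees the same windows as for the zero input, so it must output zero. This contradicts (F2). ∎

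**Proof of Theorem 3.** Theorem 1 with choice (b) attains $pw=r+1$. For the converse, let $\mathbf S\in\mathbb F[\tau]^{\nu\times\nu}$ be the lifted operator of a self-clearing substitution. Then $\mathbf S(0)$ is nilpotent and $\det\mathbf S\neq0$.

The lifted map from faults to cells is $(\mathbf I-\mathbf A\otimes\mathbf S)^{-1}$. It is polynomial by (F1), so $\det(\mathbf I-\mathbf A\otimes\mathbf S)$ is a nonzero constant. The blocks of this matrix commute, so that determinant equals $\det P(\mathbf S)$.

Substituting $\mathbf S$ for $t$ in (8) also gives commuting blocks. By the Schur complement formula, $\det Z_d(\mathbf S)$ equals $\det P(\mathbf S)$ times the determinant of the lifted transfer matrix to $d$. By Lemma 3, it is a nonzero monomial.

Put $\chi(\lambda)=\det(\lambda\mathbf I-\mathbf S)$, and let $\alpha$ be a root of $Q$. Then $\alpha\ne0$, and $t-\alpha$ divides $P$ or some $Z_d$. So $\chi(\alpha)$ divides a nonzero monomial in $\overline{\mathbb F}[\tau]$. Its constant term is $\alpha^\nu\neq0$, and therefore $\chi(\alpha)=\alpha^\nu$.

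The polynomial $\chi(\lambda)-\lambda^\nu$ thus has $r$ distinct roots. Its degree in $\lambda$ is less than $\nu$, and it is nonzero because $\chi(0)=\pm\det\mathbf S$. Hence $\nu\ge r+1$, which proves part 1.

For part 2, let $\mathcal U$ be the set of nonzero elements of $\bigcup_{j\le N}\mathbb F_{q^j}$. For every system with $N$ cells, the roots of $Q$ lie in $\mathcal U$. Choice (b) with $g=\prod_{\alpha\in\mathcal U}(1-t/\alpha)\in\mathbb F[t]$ therefore works for all of them, with period $|\mathcal U|+1$.

Conversely, fix $\alpha\in\mathcal U$. Let $\mathbf A$ be the companion matrix of the minimal polynomial of $1/\alpha$, padded with zeros to size $N$. Feed a single input into the first cell and observe that cell. The transfer function is $t+\cdots$, so the system is decodable, and $P(\alpha)=0$. An operator that works for all systems therefore has $\chi(\alpha)=\alpha^\nu$ for all $\alpha\in\mathcal U$. As above, $\nu\ge|\mathcal U|+1$.

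The final estimate follows from $q^N\le|\mathcal U|+1\le\sum_{j=1}^Nq^j<2q^N$. ∎

**Proof of Theorem 4.** Set $\mathbf e=\mathbf 0$ and work over $\mathbb K=\mathbb F((\tau))$. Let $\mathbf X_i$ be the lifted $\nu\times2\nu$ transfer matrix from the input to $\ell_i$.

*Step 1: consequences of decoding.* The transfer matrix to $d_{ij}$ has two block rows, $\mathbf K\mathbf X_i$ and $\mathbf K'\mathbf X_j$, where $\mathbf K$ and $\mathbf K'$ are the kernels of the links entering that sink. By Lemma 3, it is invertible over $\Lambda$. So $\mathbf K$ and $\mathbf K'$ are nonsingular, and each block row has a right inverse over $\Lambda$.

For each $i$, fix one sink fed by $c_i$, and let $\mathbf Y_i$ be the block row that it receives from $c_i$. The corresponding block row at any other sink is $\mathbf V\mathbf Y_i$ for some $\mathbf V\in GL_\nu(\mathbb K)$. Both block rows have entries and right inverses over $\Lambda$, so $\mathbf V$ and $\mathbf V^{-1}$ have entries in $\Lambda$. Consequently
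$$
\begin{bmatrix}\mathbf Y_i\\ \mathbf Y_j\end{bmatrix}\in GL_{2\nu}(\Lambda)\qquad\text{for all } i\ne j. \tag{9}
$$

The rows of $\mathbf Y_0$ and $\mathbf Y_{k+1}$ form a basis of $\Lambda^{2\nu}$. For $1\le i\le k$, applying (9) to the pair $(i,k+1)$ lets us write
$$\mathbf Y_i=\mathbf U_i(\mathbf Y_0+\mathbf T_i\mathbf Y_{k+1}),\qquad \mathbf U_i\in GL_\nu(\Lambda).$$
Applying (9) to the pairs $(0,i)$ and $(i,j)$ shows that $\det\mathbf T_i$ and $\det(\mathbf T_j-\mathbf T_i)$ are nonzero monomials, for distinct $i,j\in\{1,\dots,k\}$.

For suitable $\mathbf G_i\in GL_\nu(\mathbb K)$ we now have
$$
\mathbf X_0=\mathbf G_0\mathbf Y_0,\qquad \mathbf X_{k+1}=\mathbf G_{k+1}\mathbf Y_{k+1},\qquad
\mathbf X_i=\mathbf G_i(\mathbf Y_0+\mathbf T_i\mathbf Y_{k+1})\quad(1\le i\le k).
$$

*Step 2: consequences of causality.* Fix $1\le i<j\le k$. The links $\ell_1,\dots,\ell_{j-1}$ form a subsystem driven only by $\ell_0$ and $\ell_j$. The links $\ell_{i+1},\dots,\ell_k$ form one driven only by $\ell_i$ and $\ell_{k+1}$. Hence
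$$
\mathbf X_i=\boldsymbol\Phi_0\mathbf X_0+\boldsymbol\Phi\mathbf X_j,\qquad
\mathbf X_j=\boldsymbol\Psi\mathbf X_i+\boldsymbol\Psi_0\mathbf X_{k+1},
$$
where the four coefficients are lifted strictly causal operators.

Compare the coefficients of $\mathbf Y_{k+1}$ in the first equation and those of $\mathbf Y_0$ in the second. This gives $\mathbf G_i\mathbf T_i=\boldsymbol\Phi\mathbf G_j\mathbf T_j$ and $\mathbf G_j=\boldsymbol\Psi\mathbf G_i$. The cycle gain is therefore the nonsingular matrix
$$\boldsymbol\Phi\boldsymbol\Psi=\mathbf G_i\mathbf T_i\mathbf T_j^{-1}\mathbf G_i^{-1},$$
and so
$$
\det(\mathbf I-\boldsymbol\Phi\boldsymbol\Psi)=\frac{\det(\mathbf T_j-\mathbf T_i)}{\det\mathbf T_j}.
$$
By strict causality, the left side is a power series with constant term one. By Step 1, the right side is a monomial. Both sides must equal one, so
$$
\det(\mathbf T_j-\mathbf T_i)=\det\mathbf T_j\qquad(1\le i<j\le k). \tag{10}
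$$

*Step 3: a rank count.* Define a $k\times k$ matrix over $\mathbb K$ by
$$\Omega_{ij}=\det(\mathbf T_j-\mathbf T_i)-\det\mathbf T_j .$$
By (10) it is triangular. Its diagonal entries are $-\det\mathbf T_j\ne0$, so its rank is $k$.

On the other hand, expanding the determinant of a difference into complementary minors gives
$$
\Omega_{ij}=\sum_{|I|=|J|\ge1}\pm\det\mathbf T_i[I,J]\cdot\det\mathbf T_j[I^c,J^c].
$$
Here $I,J\subseteq\{1,\dots,\nu\}$, the empty minor equals one, and the signs depend only on $I$ and $J$. As a matrix in $(i,j)$, each summand has rank at most one. Hence
$$
k\le\sum_{h=1}^{\nu}\binom{\nu}{h}^2=\binom{2\nu}{\nu}-1 .
$$
The logarithmic bound follows from $\binom{2\nu}{\nu}<4^\nu$. For $\nu=1$ the inequality gives $k\le1$, which excludes $\Gamma_2$. ∎
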